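\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\R{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bf The sharp relaxation threshold for global convergence of a non-convex Douglas--Rachford iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the Douglas--Rachford iteration for a sphere and an affine subspace crossing it can be relaxed without losing global convergence. The threshold is exactly $5/4$, in contrast with the value $2$ of the convex theory. Earlier global results \cite{AB13,Ben15} treat the relaxation parameter $1$. For that classical case we also obtain an explicit linear rate, valid from every non-singular starting point.
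\end{abstract}

\section{Introduction}

The Douglas--Rachford method searches for a common point of two closed subsets $S$ and $A$ of a real Hilbert space $X$ by means of the reflections $R_S:=2P_S-I$ and $R_A:=2P_A-I$, where $P_S$ and $P_A$ are the nearest point projections. In its \emph{relaxed} form it reads
\begin{equation}\label{DR}
z_{n+1}:=T_{\lambda_n}z_n,\qquad T_\lambda:=\Big(1-\frac\lambda2\Big)I+\frac\lambda2R_AR_S,
\end{equation}
and $\lambda_n\equiv1$ gives the classical scheme. For two intersecting convex sets, every constant parameter $\lambda\in(0,2)$ yields weak convergence to a fixed point \cite{LM79,EB92}. For non-convex sets satisfying suitable regularity conditions, relaxed schemes still converge locally \cite{DP18}. Much less is known about their global behavior.

The standard test case, introduced by Borwein and Sims \cite{BS11}, is
$$S:=\{z\in X:\|z\|=1\},\qquad A:=\alpha b+U,$$
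where $U\ne\{0\}$ is a closed subspace, $b$ is a unit vector orthogonal to $U$, and $0\le\alpha<1$. We keep this setting throughout, and write
$$\beta:=\sqrt{1-\alpha^2},\qquad \delta:=1-\alpha.$$
The \emph{singular set} $U^\perp$ contains no point of $S\cap A$, and an orbit cannot leave it. For a line and $\lambda=1$, Borwein and Sims proved local convergence, and conjectured convergence from every point outside $U^\perp$. The first explicit region was found by Arag\'on Artacho and Borwein \cite[Theorem~2.1]{AB13}: in the plane, with $\alpha=1/\sqrt2$, the iteration converges from the rectangle $[\varepsilon,1]\times[0,\sqrt{1-\varepsilon^2}]$, where $\varepsilon=(1-2^{-1/3})^{3/2}$. Benoist then settled the conjecture.

\begin{theorem}[\cite{Ben15}]\label{th:benoist}
Let $U=\R a$ with $\|a\|=1$, let $0<\alpha<1$ and let $\lambda_n\equiv1$. If $\langle z_0,a\rangle>0$, then $z_n\to\beta a+\alpha b$.
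\end{theorem}

His proof rests on a Lyapunov function with a logarithmic barrier along the singular set. Giladi \cite{Gil16} used that function to prove a robust form of convergence, with no explicit rate, and Dao and Tam \cite{DT17} adapted the construction to a hyperplane and the graph of a function. All of these global results concern $\lambda=1$.

Our aim is to find out how much of the convex range $(0,2)$ survives. We shall see that
\begin{quote}
\emph{convergence from almost every point, for every $\alpha\in[0,1)$, holds if and only if $\lambda\le5/4$.}
\end{quote}
The positive half allows variable parameters and any Hilbert space, and it contains both of the theorems just quoted. The idea of a Lyapunov function with a logarithmic barrier is Benoist's. His function, however, is defined only on the slab $0<\langle z,a\rangle\le1$, which is not invariant for any $\lambda>1$, and we construct a different one. The negative half uses an exponent transverse to an invariant line, a device familiar from the theory of riddled basins \cite{AYYK92}. The proofs below do not rely on any of these results.

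\section{Convergence}

Given $z_0\notin U^\perp$, put $a:=P_Uz_0/\|P_Uz_0\|$ and write $z_0=x_0a+y_0b+w_0b'$, where $b'$ is a unit vector orthogonal to $U$ and $b$. (If there is no such vector, the last coordinate is always zero.) The span of $a,b,b'$ is invariant, and in these coordinates
\begin{equation}\label{coord}
T_\lambda(x,y,w)=\Big(\Big(1-\lambda+\frac\lambda\rho\Big)x,\;\; y+\lambda\Big(\alpha-\frac y\rho\Big),\;\;\Big(1-\frac\lambda\rho\Big)w\Big),
\end{equation}
where $\rho:=\sqrt{x^2+y^2+w^2}>0$. The point of $S\cap A$ nearest to $z_0$ is
$$z^*:=\beta a+\alpha b=(\beta,\alpha,0).$$
When $\lambda>1$, the sphere of radius $\lambda/(\lambda-1)$ is mapped into the singular set. We therefore let $Z$ denote the set of starting points for which $z_n\in U^\perp$ for some $n\ge0$. Here is our main theorem.

\begin{theorem}\label{th:main}
Let $0\le\alpha<1$, and let $\lambda_n\in(0,5/4]$ satisfy $\sum_n\lambda_n=\infty$.
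\begin{enumerate}[label=\rm(\roman*),itemsep=1pt]
\item If $z_0\notin Z$, then the sequence \eqref{DR} converges in norm to one of the points $\pm\beta a+\alpha b$ of $S\cap A$.
\item If $z_0\notin U^\perp$, and either $\|z_0\|<5$ or $\lambda_n\le1$ for all $n$, then $z_0\notin Z$ and $z_n\to z^*$.
\item The set $Z$ is closed and nowhere dense. It has Lebesgue measure zero when $X$ is finite-dimensional.
\end{enumerate}
\end{theorem}

In Section~\ref{sec:div} we show that $5/4$ cannot be increased. To prove Theorem~\ref{th:main}, we first trap the iterates in a ball. On half of that ball we then build a convex function which decreases under $T_{5/4}$. Smaller parameters are handled by convexity, because
\begin{equation}\label{comb}
T_\lambda z=\big(1-\tfrac45\lambda\big)z+\tfrac45\lambda\,z^+,\qquad\text{where } z^+:=T_{5/4}z.
\end{equation}
We write $z=(x,y,w)=\rho\,(c,t,s)$, so that $c^2+t^2+s^2=1$ and
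\begin{equation}\label{plus}
z^+=(x^+,y^+,w^+)=\Big(\frac{5-\rho}4\,c,\;\;\frac54\alpha+\Big(\rho-\frac54\Big)t,\;\;\Big(\rho-\frac54\Big)s\Big).
\end{equation}
The trapping regions are
$$D:=\big\{z:\|z-\tfrac54\alpha b\|\le\tfrac54\big\},\qquad \Omega:=\{z\in D:x>0\}.$$
Note that $\rho<5/2$ and $y\ge-\frac54\delta$ on $D$.

\begin{lemma}\label{lem:trap}
For $0<\lambda\le5/4$, the map $T_\lambda$ sends each of the sets $\Omega$ and $\{z:x>0,\ \rho<5\}$ into itself. Under the hypotheses of Theorem~\ref{th:main}, every orbit with $z_0\notin Z$ enters $D$.
\end{lemma}

\begin{proof}
Let $M(z):=\|z-\frac54\alpha b\|$. By \eqref{plus},
\begin{equation}\label{M}
M(z^+)\le\max\Big\{\frac{|5-\rho|}4,\Big|\rho-\frac54\Big|\Big\}=
\begin{cases}\frac54-\frac\rho4,&\rho\le2,\\[2pt] \rho-\frac54,&\rho\ge2.\end{cases}
\end{equation}
Hence $z^+\in D$ when $\rho\le5/2$, and $\|z^+\|<\max\{5/2,\rho\}$ in all cases. Also $x^+>0$ when $x>0$ and $\rho<5$. Both sets are convex, so the first claim follows from \eqref{comb}.

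Now let $z\notin D$. Then $\rho>\frac54\delta$. If $\rho\le2$, then \eqref{M} gives $M(z^+)\le M(z)-\frac5{16}\delta$. If $\rho\ge2$, it gives $M(z^+)\le M(z)-\frac54\delta$, since $\rho\le M(z)+\frac54\alpha$. By \eqref{comb}, $M(z_{n+1})\le M(z_n)-\delta\lambda_n/4$ whenever $z_n\notin D$. This cannot hold for all $n$.
\end{proof}

A step of $T_{5/4}$ multiplies $x$ by $(5-\rho)/(4\rho)$, and our Lyapunov function is built from the logarithm of this factor. Set
$$\ell(r):=\frac45\log\frac{4r}{5-r}\qquad(0<r\le5/2),$$
and continue $\ell$ to $r>5/2$ by its tangent line. Since $\ell'(r)=4/(r(5-r))$ on $(0,5/2]$, the function $\ell$ is increasing and concave on $(0,\infty)$. Moreover, $\ell(1)=0$ and $\ell(r)<r-1$ for $r\neq1$. Put
$$K:=1+\frac\delta4=\alpha+\frac54\delta,\qquad
\varphi(y):=K\ell\Big(1+\frac{y-\alpha}K\Big)=K\ell\Big(\frac{y+\frac54\delta}K\Big)$$
for $y>-\frac54\delta$. Then $\varphi$ is increasing and concave, and the concavity of $\ell$ gives
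\begin{equation}\label{phi}
\varphi(y)\le y-\alpha,\qquad\varphi(\alpha+\tau v)\ge\tau\,\ell(1+v)\quad(0\le\tau\le1,\ v>-1).
\end{equation}
The function $G(y):=\int_\alpha^y\varphi$ is nonnegative, convex and continuous on $[-\frac54\delta,\infty)$. For $z\in\Omega$ define
\begin{equation}\label{V}
V(z):=\frac{x^2+w^2}4-\frac{\beta^2}2\log x+G(y).
\end{equation}
This function is convex and continuous, its sublevel sets in $\Omega$ are compact, and its only minimizer is $z^*\in\Omega$.

Two kinds of step need special care. The first lemma concerns the steps on which $y$ decreases, that is, those with $t>\alpha$.

\begin{lemma}\label{lem:down}
If $0<\rho\le5/2$ and $\alpha<t\le1$, then
\begin{equation}\label{down}
\int_0^1\varphi\big(\rho t-\tfrac54\sigma(t-\alpha)\big)\,d\sigma>\frac{t+\alpha}2\,\ell(\rho).
\end{equation}
\end{lemma}

\begin{proof}
We begin with the one-variable inequality
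\begin{equation}\label{one}
\int_0^1\ell\big(\tfrac45\rho+\sigma\big)\,d\sigma>\frac25\,\ell(\rho).
\end{equation}
Let $r:=\frac45\rho$. If $r\ge1$, concavity shows that the integral is at least $\frac12(\ell(r)+\ell(r+1))\ge\frac12\ell(\rho)$, and $\ell(\rho)>0$. Suppose then that $r<1$. We have $\frac54\ell(\rho)=\log r+\log\frac4{4-r}$. Jensen's inequality for the convex function $\sigma\mapsto\log\frac4{5-r-\sigma}$ shows that $5/4$ times the difference of the two sides of \eqref{one} is at least
$$h(r)+\Big[\log\frac8{9-2r}-\frac25\log\frac4{4-r}\Big],$$
where
$$h(r):=(1+r)\log(1+r)-r\log r-1-\tfrac25\log r.$$
The bracket is increasing on $[0,1]$, so it is at least $\log\frac89>-\frac18$. The function $h$ tends to $\infty$ at both ends of $(0,\infty)$, and a minimizer $\bar r$ satisfies $\bar r\log(1+1/\bar r)=2/5$. As $r\log(1+1/r)$ is increasing and $\frac14\log5>\frac25$, we get $\bar r<1/4$. Since $\log(1+r)-\frac25\log r$ decreases on $(0,2/3)$,
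$$h(\bar r)=\log(1+\bar r)-\tfrac25\log\bar r-\tfrac35>\log\tfrac54+\tfrac25\log4-\tfrac35=0.177\ldots>\tfrac18 .$$
This proves \eqref{one}.

Now fix $\rho$, and let $F(t)$ be the left side of \eqref{down} minus the right side. Then $F$ is concave on $[\alpha,1]$, and $F(\alpha)=\varphi(\rho\alpha)-\alpha\ell(\rho)\ge0$ by \eqref{phi}. At the other endpoint, $K=\alpha+\frac54\delta$ and the concavity of $\ell$ give
$$\varphi\big(\rho-\tfrac54\sigma\delta\big)=K\ell\Big(\frac{\alpha\rho+\frac54\delta(\frac45\rho+1-\sigma)}K\Big)\ge\alpha\ell(\rho)+\tfrac54\delta\,\ell\big(\tfrac45\rho+1-\sigma\big).$$
By \eqref{one}, the integral of the right side over $\sigma\in[0,1]$ exceeds $(\alpha+\frac\delta2)\ell(\rho)=\frac{1+\alpha}2\ell(\rho)$. Thus $F(1)>0$, and so $F>0$ on $(\alpha,1]$.
\end{proof}

The second lemma concerns the long upward jumps that start just below the origin. Its proof uses the identity $\int_0^{5/2}\ell=0$, which is what singles out the parameter $5/4$.

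\begin{lemma}\label{lem:jump}
If $z\in\Omega$, $\rho\le1/4$ and $t<0$, then $V(z^+)<V(z)$.
\end{lemma}

\begin{proof}
\emph{We first eliminate the direction of $z$.} Let $\gamma:=\frac54-\rho\ge1$ and $\hat y:=\frac54\alpha+\gamma$. Then $y^+=\frac54\alpha+\gamma|t|$, and by \eqref{phi},
$$G(\hat y)-G(y^+)=\gamma\int_{|t|}^1\varphi\big(\tfrac54\alpha+\gamma\tau\big)\,d\tau\ge\int_{|t|}^1\varphi(\alpha+\tau)\,d\tau\ge\ell(2)\,\frac{1-t^2}2.$$
Here $\ell(2)=\frac45\log\frac83=0.784\ldots>\frac{25}{32}$. On the other hand, \eqref{plus} gives $\frac14((x^+)^2+(w^+)^2)\le\frac{25}{64}(1-t^2)$. Also $G(y)\ge G(0)$, because $y<0\le\alpha$. Writing $\kappa:=\beta^2/2=\delta(1-\delta/2)$ and $r:=\frac45\rho\le\frac15$, we conclude that
\begin{equation}\label{j1}
V(z^+)-V(z)\le G(\hat y)-G(0)-\kappa\log\frac{1-r/4}r.
\end{equation}

\emph{Next we estimate $G(\hat y)-G(0)$.} For $0<v\le5/2$ we have
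$$\int_0^v\ell=v\,\ell(v)+4\log(1-v/5),$$
and in particular $\int_0^{5/2}\ell=0$. Put $v_0:=5\delta/(4K)$ and $v_1:=(\frac52-\rho)/K\in[\frac95,\frac52]$. Then
$$G(\hat y)-G(0)=K^2\int_{v_0}^{v_1}\ell=-K^2\int_0^{v_0}\ell-K^2\int_{v_1}^{5/2}\ell .$$
From $\ell(v_0)=\frac45\log\delta$, $1-v_0/5=1/K$ and $2\log K\le K-1/K$ we get
\begin{equation}\label{j2}
-K^2\int_0^{v_0}\ell=K\delta\log\frac1\delta+4K^2\log K\le K\delta\Big(\log\frac1\delta+1+\frac\delta8\Big).
\end{equation}
Since $\ell$ is concave and increasing,
\begin{equation}\label{j3}
K^2\int_{v_1}^{5/2}\ell\ge K^2\Big(\frac52-v_1\Big)\frac{\ell(9/5)+\ell(5/2)}2=K\Big(\frac\delta2+r\Big)\log3 .
\end{equation}

\emph{Finally we eliminate $r$.} We have $-\log(1-r/4)\le\frac r{4-r}\le\frac{5r}{19}\le\frac r4\log3$ and $\kappa\le\delta$, so $-\kappa\log(1-r/4)\le(K-1)r\log3$. Hence
\begin{align}
Kr\log3+\kappa\log\frac{1-r/4}r&\ge r-\kappa\log r\ge\kappa(1-\log\kappa)\nonumber\\
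&\ge\delta\Big(1-\frac\delta2\Big)\Big(1+\frac\delta2+\log\frac1\delta\Big).\label{j4}
\end{align}
Combining \eqref{j1}--\eqref{j4} with $1-\frac12\log3<0.46$, we obtain
\begin{align*}
\frac{V(z^+)-V(z)}\delta&\le\frac34\delta\log\frac1\delta+\Big(1+\frac\delta4\Big)\Big(0.46+\frac\delta8\Big)-1+\frac{\delta^2}4\\
&=\frac34\delta\log\frac1\delta-0.54+0.24\,\delta+\frac9{32}\delta^2 .
\end{align*}
As $\log(1/\delta)\ge1-\delta$, the derivative of the last expression is at least $0.24-\frac3{16}\delta$, which is positive on $(0,1]$. Its value at $\delta=1$ is $-0.01875$. It is therefore negative throughout $(0,1]$.
\end{proof}

All the remaining steps are covered by the linear bound in \eqref{phi}.

\begin{proposition}\label{prop:descent}
For every $z\in\Omega\setminus\{z^*\}$ one has $V(z^+)<V(z)$.
\end{proposition}

\begin{proof}
Let $p:=\rho-1$, and let $m$ be the integral on the left of \eqref{down}, that is, the mean of $\varphi$ between $y$ and $y^+$. By \eqref{plus},
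\begin{gather*}
(x^+)^2-x^2=-\tfrac52c^2\big(p+\tfrac38p^2\big),\qquad (w^+)^2-w^2=-\tfrac52s^2\big(p+\tfrac38\big),\\
\log(x^+/x)=-\tfrac54\ell(\rho),\qquad G(y^+)-G(y)=\tfrac54(\alpha-t)m .
\end{gather*}
Thus $\Delta:=\frac85\big(V(z^+)-V(z)\big)$ is given by
$$\Delta=-(1-t^2)p-\tfrac38(c^2p^2+s^2)+\beta^2\ell(\rho)+2(\alpha-t)m .$$
If $t>\alpha$, Lemma~\ref{lem:down} gives $2(\alpha-t)m<(\alpha^2-t^2)\ell(\rho)$, whence
$$\Delta<-(1-t^2)\big(p-\ell(\rho)\big)\le0 .$$

Suppose now that $t\le\alpha$. By \eqref{phi}, $m\le pt-\frac38(\alpha-t)$. The identity $2t(\alpha-t)=\alpha^2-t^2-(\alpha-t)^2$ then yields
\begin{equation}\label{quad}
\Delta\le-\beta^2\big(p-\ell(\rho)\big)-\tfrac38(c^2p^2+s^2)-\big(\rho-\tfrac14\big)(\alpha-t)^2 .
\end{equation}
If $\rho>1/4$, the right side is negative unless $p=s=0$ and $t=\alpha$, which means $z=z^*$. If $\rho\le1/4$ and $t\ge0$, then $c^2p^2+s^2\ge(1-t^2)p^2\ge(\alpha-t)^2p^2$ and
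$$\tfrac38p^2+\rho-\tfrac14=\tfrac18+\tfrac14\rho+\tfrac38\rho^2>0,$$
so \eqref{quad} gives $\Delta\le-\beta^2(p-\ell(\rho))<0$. The case $\rho\le1/4$, $t<0$ is Lemma~\ref{lem:jump}.
\end{proof}

The main theorem now follows.

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{For (i)}, Lemma~\ref{lem:trap} and the symmetry $x\mapsto-x$ of \eqref{coord} allow us to assume that the whole orbit lies in $\Omega$. By \eqref{comb} and the convexity of $V$,
$$V(z_{n+1})\le V(z_n)-\tfrac45\lambda_n\big(V(z_n)-V(z_n^+)\big).$$
Thus $V(z_n)$ is nonincreasing, and the orbit stays in a compact subset of $\Omega$. As $\sum\lambda_n=\infty$, we have $\liminf\big(V(z_n)-V(z_n^+)\big)=0$. By continuity and Proposition~\ref{prop:descent}, a subsequence tends to $z^*$. Hence $V(z_n)\to V(z^*)$, so every cluster point minimizes $V$, and $z_n\to z^*$.

\emph{For (ii)}, we have $x_n>0$ for all $n$. This follows from Lemma~\ref{lem:trap} if $\|z_0\|<5$, and from \eqref{coord} if all $\lambda_n\le1$. Now apply (i).

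\emph{For (iii)}, let $z_0\notin Z$. By (i), there is an $n$ with $\|z_n\|<5$ and $z_0,\dots,z_n\notin U^\perp$. These conditions persist for nearby starting points, which therefore lie outside $Z$ by (ii). So $Z$ is closed.

If $X$ is finite-dimensional, $T_\lambda$ is real analytic on the connected set $X\setminus\{0\}$. Its derivative at $2b$ has the eigenvalues $1$ and $1-\lambda/2$, so its Jacobian vanishes only on a null set. Preimages of null sets under $T_\lambda$ are therefore null. Since $Z$ is a countable union of iterated preimages of $U^\perp$, it is null. In general, each point of $X$ lies in an invariant subspace of dimension two or three on which the iteration has the form \eqref{coord}. The set $Z$ is null within that subspace, so the point is not interior to $Z$.
\end{proof}

For $\lambda_n\le1$ the function $G$ can be replaced by a quadratic. This gives a quantitative form of Theorem~\ref{th:benoist}, with a short proof. For $x>0$ let
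$$E(z):=\frac{x^2-\beta^2}4-\frac{\beta^2}2\log\frac x\beta+\frac{(y-\alpha)^2+w^2}2 .$$

\begin{theorem}\label{th:rate}
If $z_0\notin U^\perp$ and $\lambda_n\in(0,1]$ for all $n$, then
$$\|z_n-z^*\|^2\le4E(z_0)\exp\Big(\frac{4E(z_0)}{\beta^2}-\frac{\beta^2}8\sum_{k<n}\lambda_k\Big)\qquad\text{for all }n\ge0 .$$
\end{theorem}

\begin{proof}
Let $\psi(r):=r-1-\log r$, $p:=\rho-1$ and $q:=\sqrt{(t-\alpha)^2+s^2}$. We have $T_1z=(c,\alpha+pt,ps)$, and expanding with $c^2=1-t^2-s^2$ gives
\begin{equation}\label{id}
E(z)-E(T_1z)=\tfrac14c^2p^2+\tfrac12\beta^2\psi(\rho)+\tfrac12\rho q^2 .
\end{equation}
Since $\beta|c-\beta|\le|c^2-\beta^2|=|t^2+s^2-\alpha^2|\le(1+\alpha)q$, we have $\|z/\rho-z^*\|^2\le2q^2/\delta\le4q^2/\beta^2$. Moreover, $\psi(\rho)\ge\frac14\min\{p^2,1\}$ and $\|z-z^*\|^2=p^2+\rho\|z/\rho-z^*\|^2$. So \eqref{id} implies
$$E(z)-E(T_1z)\ge\tfrac18\beta^2\min\{\|z-z^*\|^2,1\}.$$
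Next write
$$E(z)=\tfrac14(x-\beta)^2+\tfrac12\beta^2\psi(x/\beta)+\tfrac12\big((y-\alpha)^2+w^2\big).$$
This shows that $\|z-z^*\|^2\le4E(z)$. It also shows that $E(z)\le\|z-z^*\|^2$ when $\|z-z^*\|\le\beta/2$, because $\psi(r)\le(r-1)^2$ for $r\ge1/2$. Hence
$$E(z)-E(T_1z)\ge\tfrac18\beta^2\min\{E(z),\beta^2/4\}.$$
Put $\xi_n:=4E(z_n)/\beta^2$ and $\theta_n:=\lambda_n\beta^2/8$. As $E$ is convex, $\xi_{n+1}\le\xi_n-\theta_n\min\{\xi_n,1\}$. Whether $\xi_n\le1$ or $\xi_n>1$, it follows that $\xi_{n+1}e^{\xi_{n+1}}\le e^{-\theta_n}\xi_ne^{\xi_n}$. Iterating this and using $\|z_n-z^*\|^2\le\beta^2\xi_n$ completes the proof.
\end{proof}

\begin{remark}
The rate $\beta^2/8$ has the correct order as $\alpha\to1$. Indeed, in the plane the derivative of $T_1$ at $z^*$ is $\alpha$ times a rotation, so it multiplies squared lengths by exactly $1-\beta^2$.
\end{remark}

\section{Divergence}\label{sec:div}

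In this section $X=\R^2$, and $\lambda_n\equiv\lambda\in(1,2]$ is constant. On the singular line $x=0$ the iteration reduces to
$$f(y):=y+\lambda(\alpha-\sign y),$$
where we set $\sign0:=1$. This map is a rotation of the interval $J:=[\lambda(\alpha-1),\lambda(\alpha+1))$, viewed as a circle, so it preserves Lebesgue measure on $J$. (For $\lambda=1$, dynamics of this kind are studied in \cite{BDL18}.) Near the singular line, one step adds approximately
$$g(y):=\log\big|1-\lambda+\lambda/|y|\big|$$
to $\log|x|$. The mean of $g$ over $J$ is
$$\Lambda(\alpha,\lambda):=\frac12\int_{\alpha-1}^{\alpha+1}\log\Big|1-\lambda+\frac1{|\sigma|}\Big|\,d\sigma .$$
When this number is negative, the singular line attracts many orbits that never touch it.

\begin{theorem}\label{th:div}
If $0\le\alpha<1$ and $\Lambda(\alpha,\lambda)<0$, then there is a set of starting points of positive area, disjoint from $Z$, for which $(z_n)$ diverges and none of the sequences $(z_n)$, $(P_Sz_n)$, $(P_Az_n)$ has a cluster point in $S\cap A$.

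For each $\lambda\in(5/4,2]$, one has $\Lambda(\alpha,\lambda)<0$ for all $\alpha<1$ sufficiently close to $1$.
\end{theorem}

\begin{proof}
\emph{We start with the last assertion.} With $\nu:=\lambda-1$, integration gives
\begin{equation}\label{Lam}
\Lambda(\alpha,\lambda)=\frac{H(1+\alpha)+H(1-\alpha)}2,\qquad H(r):=-r\log r-\frac{1-\nu r}\nu\log|1-\nu r|,
\end{equation}
where $0\log0:=0$. This is continuous in $\alpha\in[0,1]$. With $q:=3-2\lambda$,
$$\Lambda(1,\lambda)=-\log2-\frac{q\log|q|}{1-q}.$$
The function $-q\log|q|/(1-q)$ is nonpositive on $[-1,0]$, strictly increasing on $(0,1)$, and equal to $\log2$ at $q=1/2$. Hence $\Lambda(1,\lambda)<0$ for $5/4<\lambda\le2$, as required.

\emph{Now assume $\Lambda(\alpha,\lambda)<0$. We select a set of good singular orbits.} Let $r_*:=\lambda/\nu$, and let $d(y)$ be the distance from $y$ to $\{0,\pm r_*\}$. Since $g(y)=\log\nu+\log\big|r_*-|y|\big|-\log|y|$, the function $g$ is integrable on $J$, and $|g'|\le2/d$. Put $g_n:=\sum_{k<n}g\circ f^k$. By Birkhoff's ergodic theorem, $g_n/n$ converges almost everywhere to a function with mean $\Lambda(\alpha,\lambda)$, so the limit is negative on a set of positive measure. By the Borel--Cantelli lemma, almost every $\eta\in J$ satisfies $d(f^n\eta)\ge n^{-2}$ for all large $n$, and almost every orbit avoids $\{0,\pm r_*\}$. Hence there are a constant $C\ge1$ and a compact set $Y\subset J$ of measure $|Y|>0$ such that
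\begin{equation}\label{good}
g_n(\eta)\le C-\frac nC,\qquad d(f^n\eta)\ge2d_n\qquad(\eta\in Y,\ n\ge0),
\end{equation}
where $d_n:=1/(C(n+1)^2)$. Let $\epsilon_n:=\epsilon e^{-n/C}$, with $\epsilon>0$ so small that
\begin{equation}\label{small}
\sum_{n\ge0}\frac{\epsilon_n}{d_n^3}\le\frac\nu4 .
\end{equation}
In particular $\epsilon_n\le d_n/4$.

In the coordinates $(u,y)$ with $u=\log|x|$, the iteration is
$$\Phi(u,y):=\big(u+g(\rho),\;y+\lambda(\alpha-y/\rho)\big),\qquad\rho=\sqrt{e^{2u}+y^2}.$$
We compare it with $\Phi_0(u,y):=(u+g(y),f(y))$, which is injective and preserves area on its domain in $\R\times J$. Put $u_*:=\log\epsilon-C-2$ and $B:=[u_*,u_*+1]\times Y$. Let $W_N$ be the set of points $(u_0,y_0)$ with $u_0\ge u_*-1$ and $|y_0|\le5$ whose $\Phi$-orbit satisfies
\begin{equation}\label{W}
e^{u_n}\le\epsilon_n,\qquad d(y_n)\ge d_n\qquad(0\le n\le N).
\end{equation}
These inequalities imply $\rho_n\ge d_n$ and $|\rho_n-r_*|\ge d_n/2$. So $\Phi$ is smooth along such an orbit, and the sets $W_N$ are compact and decreasing. Differentiation gives
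$$\det\Phi'=1-\frac{\lambda(2-\lambda)e^{2u}}{\nu\rho^2(r_*-\rho)} .$$
Therefore, by \eqref{small},
\begin{equation}\label{jac}
|\det(\Phi^N)'|\le\prod_{n<N}\Big(1+\frac{2\epsilon_n^2}{\nu d_n^3}\Big)\le e^{1/2}<2\qquad\text{on }W_N .
\end{equation}

\emph{We claim that $\Phi_0^N(B)\subset\Phi^N(W_N)$.} Let $(\bar u_n,\bar y_n)$ be a $\Phi_0$-orbit starting in $B$. Let $Q$ be the box of all sequences $(u_n,y_n)_{0\le n\le N}$ with $|u_n-\bar u_n|\le1$ and $|y_n-\bar y_n|\le\epsilon_n$, and write $\rho_n:=\sqrt{e^{2u_n}+y_n^2}$. By \eqref{good}, each sequence in $Q$ satisfies \eqref{W}, as well as $\sign y_n=\sign\bar y_n$ and $\big|\rho_n-|\bar y_n|\big|\le2\epsilon_n\le d_n$. Consequently
$$|g(\rho_n)-g(\bar y_n)|\le\frac{4\epsilon_n}{d_n},\qquad\Big|\sign\bar y_n-\frac{y_n}{\rho_n}\Big|\le1-\frac{y_n^2}{\rho_n^2}\le\frac{\epsilon_n^2}{d_n^2}.$$
These bounds, \eqref{small} and the monotonicity of $(\epsilon_n)$ show that
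$$\tilde u_n:=\bar u_n-\sum_{k=n}^{N-1}\big(g(\rho_k)-g(\bar y_k)\big),\qquad
\tilde y_n:=\bar y_n-\lambda\sum_{k=n}^{N-1}\Big(\sign\bar y_k-\frac{y_k}{\rho_k}\Big)$$
defines a continuous map of $Q$ into itself. By Brouwer's theorem it has a fixed point. Taking differences of consecutive terms, we see that the fixed point is a $\Phi$-orbit. It starts in $W_N$ and ends at $(\bar u_N,\bar y_N)$, which proves the claim.

The set $\Phi_0^N(B)$ has area $|Y|$. By the claim and \eqref{jac}, each $W_N$ has area at least $|Y|/2$, and hence so does $\bigcap_NW_N$. The corresponding starting points $(e^{u_0},y_0)$ form a set of positive area. By \eqref{W}, their orbits satisfy $x_n\ne0$, $x_n\to0$ and $x_n/\rho_n\to0$. Thus the first coordinates of $z_n$, $P_Sz_n$ and $P_Az_n$ tend to zero, whereas the points of $S\cap A$ have first coordinate $\pm\beta$. Finally, $|y_n|/\rho_n\to1$ gives $\liminf|y_{n+1}-y_n|\ge\lambda\delta>0$, so $(z_n)$ diverges.
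\end{proof}

Together, Theorems~\ref{th:main} and~\ref{th:div} give the announced equivalence.

\begin{corollary}
Let $\lambda\in(0,2]$. The iteration $z_{n+1}=T_\lambda z_n$ for the unit circle converges from almost every starting point, for every line meeting the circle twice, if and only if $\lambda\le5/4$.
\end{corollary}

\begin{remark}
The failure is not confined to nearly tangent lines. By \eqref{Lam},
$$\Lambda(\alpha,2)=-\tfrac12\big((1+\alpha)\log(1+\alpha)+(1-\alpha)\log(1-\alpha)\big)<0$$
for every $\alpha\in(0,1)$, so Theorem~\ref{th:div} applies to all $\lambda<2$ close enough to $2$. For the line $\alpha=1/\sqrt2$ of \cite{AB13} it already applies at $\lambda=8/5$, where $\Lambda\approx-0.219$. We have not determined the exact range of convergent parameters for an individual $\alpha$.
\end{remark}

\end{document}
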